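# Subspace matching: A short proof of uniqueness for generic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace matching asks for the ordering of the rows of an $N\times k$ matrix that places its columns in a given $r$-dimensional subspace. By a theorem of Marques, Stošić and Costeira, if the data are generic and noiseless, $N\ge r+k$, and $r-k+1$ correspondences are known, then the true permutation is the only doubly stochastic solution. We give a short, complete proof for all $k\le r$. It chooses one vector orthogonal to the subspace, expands one sum of squares, and evaluates one determinant. For generic noiseless data, the same proof needs only $N>r$ and $r-k$ known correspondences.

## 1. Introduction

Recognizing an object from an image usually requires deciding which image point comes from which model point. Under a linear camera, the correctly ordered image coordinates lie in a subspace determined by the model, so matching becomes a search for a permutation.

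Marques, Stošić and Costeira [5] found that, for generic noiseless data with a few known correspondences, this search can be relaxed to doubly stochastic matrices without creating false solutions. Their argument is sketched for two image coordinates. Given a solution, it finds a fixed vector by a case analysis on lines in a plane. It then decomposes the solution into irreducible blocks and applies the Geršgorin and Perron–Frobenius theorems.

In this article we replace all of these steps. We choose a test vector *before* looking at any solution, and we choose it *orthogonal to the model subspace*. A count of equations provides such a vector, and an elementary identity shows that a solution can only mix points at which its entries agree. Generically there are no such points. The whole proof is the three steps under Theorem 2 in the appendix, and it relies on no earlier result beyond basic linear algebra.

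### 1.1. Related Work

The closest work is [5], which contains the theorem and the idea of examining a single linear combination of the image coordinates. That paper also announces, without giving the argument, that one known correspondence can be dropped. We are not aware of another proof of its theorem. Its sketch ends by ruling out, as non-generic, a linear dependence among three vectors whose length is the size of a block. For blocks of size two this dependence always holds, so that case needs a further argument. Our proof has no blocks.

Khoo and Kapoor [4] prove exactness of a relaxation for rigid registration from two images, using limits of powers of doubly stochastic matrices. Dym and Lipman [3] treat a semidefinite relaxation of Procrustes matching. Both use the fact that a doubly stochastic matrix fixing a vector with distinct entries is the identity. We use this fact in quadratic form, through the standard identity for the Dirichlet form of a Markov chain [6]. Exploiting the all-ones vector to obtain uniqueness is familiar from graph matching [1].

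In unlabeled sensing [2, 8, 9], uniqueness for generic subspaces is proved among permutations and other finite families of maps. Showing genericity by one nonzero value of a determinant is a standard device, used for instance in [2]. When image and model have the same rank and the data are noiseless, sorting distinct leverage scores recovers the matching [7]. These results do not concern the doubly stochastic relaxation.

What we add is the choice of the test vector, which reduces the theorem of [5] to these standard devices.

## 2. Problem formulation

Let $\mathbf S\in\mathbb R^{N\times r}$ be a shape matrix of rank $r$, with column space $\mathcal S$. Let $A\in\mathbb R^{r\times k}$ be an unknown camera of rank $k$. The sorted image is $C=\mathbf SA$. We observe $\overline{\mathbf W}=\mathbf P_*^TC$, where $\mathbf P_*$ is an unknown permutation matrix.

A matrix is *doubly stochastic* if it is nonnegative and its rows and columns sum to one. The relaxed problem asks for a doubly stochastic $\mathbf P$ such that the columns of $\mathbf P\overline{\mathbf W}$ lie in $\mathcal S$. With $Q=\mathbf P\mathbf P_*^T$, which is doubly stochastic exactly when $\mathbf P$ is, this reads

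$$\operatorname{range}(QC)\subseteq\mathcal S. \tag{1}$$

The true matching is $Q=I$. Knowing the match of model point $l$ is the constraint $Q_{ll}=1$, and we list the known points first. We write $e_1,\dots,e_N$ for the standard basis and $\mathbf 1$ for the all-ones vector.

Complete the columns of $C$ to a basis of $\mathcal S$:

$$B=[\,C\;\;D\,]\in\mathbb R^{N\times r},\qquad \mathcal S=\operatorname{range}(B).$$

A statement holds for *generic* $C$ and $\mathcal S$ if it holds for all $B$ outside the zero set of a nonzero polynomial. It then holds on an open dense set, and with probability one under any distribution with a density. For a fixed camera $A$ we can take $B=\mathbf SG$, where $G$ is an invertible matrix whose first $k$ columns are $A$. Hence a generic shape gives a generic $B$.

## 3. Uniqueness of the relaxed solution

### 3.1. Conditions for uniqueness

We begin with 3D–2D matching, where $r=3$ and $k=2$.

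**Proposition 1.** *Fix a camera of rank 2 and suppose the data are noiseless. If $N\ge4$, the shape is generic, and one correspondence is known, then $\mathbf P_*$ is the only solution of the relaxed problem that respects it. If $N\ge5$ and the shape is generic among centered shapes, the same holds with two known correspondences.*

This is a special case of Theorems 2 and 3 in the appendix.

Intuitively, we know what $Q$ does to $r+1$ vectors. It moves the $k$ image columns within $\mathcal S$, and it fixes $\mathbf 1$ and the $r-k$ basis vectors of the known points. Since $\mathcal S$ has dimension only $r$, some combination $z$ of these vectors is orthogonal to $\mathcal S$. The displacement $Qz-z$ lies in $\mathcal S$, so it is perpendicular to $z$. But mixing unequal entries of $z$ always gives a displacement with a component along $-z$.

### 3.2. Approximate solutions

With noise, [5] minimizes an entrywise $\ell_1$ residual by linear programming. In our variables the noiseless residual is

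$$f(Q)=\|C^TQ^T\mathbf S^\perp\|_1,$$

where the columns of $\mathbf S^\perp$ form a basis of $\mathcal S^\perp$. Let $\tilde f$ be the same residual computed from noisy data. Let $\mathcal F$ be the set of doubly stochastic $Q$ with $Q_{ll}=1$ for $l\le r-k$, and put $\eta=\max_{\mathcal F}|\tilde f-f|$. The test vector also controls this problem.

**Proposition 2.** *Let $N>r$ and let the underlying noiseless data be generic. There is a constant $\kappa$, depending only on $C$ and $\mathbf S^\perp$, such that every minimizer $\widehat Q$ of $\tilde f$ over $\mathcal F$ satisfies $\sum_{i\ne j}\widehat Q_{ij}\le\kappa\eta$. If $\kappa\eta<1/2$, rounding the entries of $\widehat Q$ gives the true matching.*

The proof is in Section 6.2.

## 4. Example

Take five 3D points, viewed by a camera that keeps their first two coordinates, and suppose the first point is matched:

$$B=\begin{bmatrix}-3&0&0\\-2&1&0\\-1&0&1\\0&0&1\\1&2&1\end{bmatrix},\qquad z=\begin{bmatrix}2\\-2\\-1\\0\\1\end{bmatrix}.$$

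The vector $z$ is the first image column plus $5e_1$, and $B^Tz=0$. Its last four entries are distinct. By Step 2 of the proof below, these facts alone certify that the relaxed problem has a unique solution.

## 5. Conclusions and future work

For generic noiseless data, uniqueness in subspace matching follows from one vector orthogonal to the model and one sum of squares. The argument uses both the row sums and the column sums of $Q$. It therefore does not cover outliers, which lead to rectangular matching matrices and remain a natural next case.

## 6. Appendix

We first state the main theorem of [5].

**Theorem 1 (Marques, Stošić, Costeira).** *Let $1\le k\le r$ and $N\ge r+k$. Let $C=\begin{bmatrix}a\\X\end{bmatrix}\in\mathbb R^{N\times k}$, where $a$ has $r-k+1$ rows, and let $\mathcal S\subset\mathbb R^N$ be an $r$-dimensional subspace containing the columns of $C$. For generic $C$ and $\mathcal S$, the only doubly stochastic $M$ for which the columns of $\begin{bmatrix}a\\MX\end{bmatrix}$ lie in $\mathcal S$ is the identity.*

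It is the case $Q=\operatorname{diag}(I_{r-k+1},M)$ of the following statement.

**Theorem 2.** *Let $1\le k\le r<N$ and $p=r-k$. For generic $C$ and $\mathcal S$, the only doubly stochastic $Q$ that satisfies (1) and has $Q_{ll}=1$ for all $l\le p$ is the identity.*

**Proof.**

*Step 1: the test vector.* Put

$$K=[\,C\;\;e_1\;\cdots\;e_p\;\;\mathbf 1\,]\in\mathbb R^{N\times(r+1)}.$$

The system $B^TKw=0$ has $r$ equations and $r+1$ unknowns, so it has a solution $w\neq0$. The vector $z=Kw$ is orthogonal to $\mathcal S$.

*Step 2: if $z_{p+1},\dots,z_N$ are distinct, then $Q=I$.* Since $Q$ is doubly stochastic with $Q_{ll}=1$ for $l\le p$, its first $p$ rows and columns are those of $I$. Thus $I-Q$ annihilates $e_1,\dots,e_p$ and $\mathbf 1$. By (1), it sends the columns of $C$ into $\mathcal S$. Hence $(I-Q)z\in\mathcal S$, and this vector is orthogonal to $z$. Expanding the square and using the row and column sums,

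$$\sum_{i,j}Q_{ij}(z_i-z_j)^2=2\,z^T(I-Q)z=0. \tag{2}$$

All terms on the left are nonnegative. So $Q_{ij}=0$ for all distinct $i,j>p$, and $Q=I$.

*Step 3: generically, $z_{p+1},\dots,z_N$ are distinct.* Fix $p<i<j\le N$. If $z_i=z_j$, then the square matrix $[\,B\;\;e_i-e_j\,]^TK$ annihilates $w$, so

$$\Delta_{ij}(B)=\det\big([\,B\;\;e_i-e_j\,]^TK\big)$$

vanishes. It remains to see that the polynomial $\Delta_{ij}$ is not identically zero.

Take $D=[e_1\cdots e_p]$. For the columns of $C$, take $k$ distinct vectors among $e_{p+1},\dots,e_N$, starting with $e_i$ and omitting $e_j$. This is possible because $N-p\ge k+1$. Then $K=[\,B\;\;\mathbf 1\,]$ and

$$\Delta_{ij}(B)=\det\begin{bmatrix}I_r&\mathbf 1\\ 1\;0\;\cdots\;0&0\end{bmatrix}=-1 .$$

The theorem therefore holds outside the zero set of the nonzero polynomial $\prod_{p<i<j}\Delta_{ij}$. ∎

This completes the proof of Theorem 1. The exceptional set depends only on the pair $(C,\mathcal S)$: another completion $D$ replaces $B$ by $BG$ with $G$ invertible, which multiplies each $\Delta_{ij}$ by $\det G$.

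The two remaining subsections are supplements and are not needed for Theorem 1.

### 6.1. Centered data

Translations are often removed by centering, so that $\mathbf 1^TB=0$. Such data are not generic in $\mathbb R^{N\times r}$, and Theorem 2 can fail for them. For example, if $k=r$, then $Q=\mathbf 1\mathbf 1^T/N$ satisfies (1). With $r-k+1$ known correspondences, as in [5], uniqueness holds again.

**Theorem 3.** *Let $1\le k\le r\le N-2$ and $p=r-k$. For $B$ generic in the vector space $\{B:\mathbf 1^TB=0\}$, the only doubly stochastic $Q$ that satisfies (1) and has $Q_{ll}=1$ for all $l\le p+1$ is the identity.*

**Proof.** Put $K=[\,C\;\;e_1\cdots e_{p+1}\;\;\mathbf 1\,]$, which has $r+2$ columns. Choose $w\ne0$ such that $z=Kw$ is orthogonal to the $r+1$ columns of $[\,B\;\;\mathbf 1\,]$. Step 2 applies with $p+1$ in place of $p$. As in Step 3, it suffices to show that for $p+1<i<j$ the polynomial

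$$\det\big([\,B\;\;\mathbf 1\;\;e_i-e_j\,]^TK\big)$$

is nonzero at some centered $B$. Adding multiples of $\mathbf 1$ to the columns of $B$ does not change its value, so any $B$ with a nonzero value will do.

Take $B$ as in Step 3, also omitting $e_{p+1}$ from $C$. This is possible because $N\ge r+2$. Then $K=[\,B\;\;e_{p+1}\;\;\mathbf 1\,]$. Suppose that $u=B\alpha+\beta e_{p+1}+\gamma\mathbf 1$ is orthogonal to the columns of $B$, to $\mathbf 1$, and to $e_i-e_j$. Since $e_i$ is a column of $B$, we have $\gamma=u_j=u_i=0$. Next $\alpha=B^Tu=0$, and finally $\beta=\mathbf 1^Tu=0$. So the matrix is nonsingular. ∎

### 6.2. Proof of Proposition 2

Take $z=Kw$ from the proof of Theorem 2. Let $\lambda$ consist of the first $k$ entries of $w$, write $z=\mathbf S^\perp y$, and put $\delta=\min_{p<i<j}|z_i-z_j|>0$.

For $Q\in\mathcal F$ we have $(I-Q)z=(I-Q)C\lambda$ and $z^TC=0$. The first equality in (2) holds for every doubly stochastic matrix, so

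$$\delta^2\sum_{i\ne j}Q_{ij}\;\le\;2z^T(I-Q)z\;=\;-2\lambda^T\big(C^TQ^T\mathbf S^\perp\big)y\;\le\;2\|\lambda\|_\infty\|y\|_\infty\,f(Q).$$

Since $f(I)=0$, a minimizer of $\tilde f$ satisfies

$$f(\widehat Q)\le\tilde f(\widehat Q)+\eta\le\tilde f(I)+\eta\le2\eta.$$

The bound follows with $\kappa=4\|\lambda\|_\infty\|y\|_\infty/\delta^2$. If $\kappa\eta<1/2$, every off-diagonal entry of $\widehat Q$ is below $1/2$ and every diagonal entry is above $1/2$. ∎
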